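# Multivariate Errors-in-Variables Regression: Conditional and Simultaneous Asymptotic Normality without Stationarity or Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the deconvolution kernel estimator of a regression on $p$ consecutive values of a covariate observed with i.i.d. errors of known law. We show that the measurement errors alone can generate its normal limit. Given the true covariates and the responses, which may be nonstationary or deterministic, the studentized estimator is asymptotically normal about the kernel estimator computed from the true covariates, and a multiplier bootstrap gives an asymptotically exact band for that curve. We assume enough observations and residual variation near the points of interest, and growth conditions on the weights, the responses and the bandwidth. The result applies to band-limited kernels whose zeros have bounded gaps, and to error densities that are continuous under shifts in chi-square distance (at a suitable rate, for bands). No dependence condition is imposed, and the errors need not be ordinary smooth or super smooth. We also determine when another center may be used. For stationary processes, pointwise normality about the regression function plus its bias extends to a range of nonsummable mixing coefficients, and it becomes simultaneous under further moment and regularity conditions. There is a counterpart for random walk covariates with bounded martingale difference regression errors.

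*Key words and phrases.* Confidence band, deconvolution, Gaussian approximation, measurement error, nonstationary covariates.

## 1 Introduction

A covariate recorded over time is often available only through noisy readings $X_j=X_j^\circ+\varepsilon_j$. From these readings and responses $Y_j$ one would like to recover

$$m(x)=E\big(\psi(Y_p)\mid X_1^\circ=x_1,\dots,X_p^\circ=x_p\big),\qquad x\in R^p,$$

for a given function $\psi$, together with a margin of error. The law of $\varepsilon_j$ can often be found by calibrating the instrument. The dependence structure of the hidden sequence $\{X_j^\circ\}$ is much harder to check, so it is desirable to assume little about it.

For i.i.d. data, Fan and Truong (1993) estimated $m$ with the deconvolution kernel of Carroll and Hall (1988) and Stefanski and Carroll (1990). Let $\phi_\varepsilon$ be the characteristic function of the errors, assumed to have no zeros. Let the kernel $K$ be the inverse Fourier transform of a bounded, real, even function $\phi_K$ with $\phi_K(0)=1$. For a bandwidth $b=b_n\to0$ put

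$$K_b(u)=\frac1bK\Big(\frac ub\Big),\qquad L(u)=\frac1{2\pi}\int e^{-itu}\frac{\phi_K(bt)}{\phi_\varepsilon(t)}\,dt,\tag{1.1}$$

where the integral is assumed to converge absolutely.

Fan and Masry (1992) proved that the regression estimator built from $L$ is asymptotically normal at a fixed $x$ for stationary, strongly mixing or $\rho$-mixing processes. They treated ordinary smooth errors (polynomial decay of $\phi_\varepsilon$) and super smooth errors (exponential decay) separately. For density estimation, van Es and Uh (2005) found the exact variance for a class of super smooth errors, and Kulik (2008) studied univariate linear processes, including those with long memory.

For independent data, Delaigle, Hall and Jamshidi (2015) studied pointwise bootstrap intervals. Kato and Sasaki (2019) obtained uniform bands for a scalar covariate and ordinary smooth errors whose law may be estimated, and Guha Niyogi and Dey (2026) obtained bands under Gaussian errors. All these results assume an independent or stationary latent sequence.

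This paper strengthens the theorems of Fan and Masry in the following ways.

- Stationarity and mixing are removed when the center is the kernel estimator based on the true covariates. The latent sequence enters only through the sizes of a few weighted sums and of the responses (Theorem 2.2).
- The statistic is studentized, and the approximation holds simultaneously in $x$. No blocking or long-run variance estimation is used.
- For band-limited kernels, the two smoothness classes are replaced by conditions on $\|L\|_2$ and on one further quantity, bounded in Proposition 1.1.
- In the stationary setting, the summability, block-size and pair-density assumptions are replaced by one weaker condition (Theorem 3.1).

The error law is taken as known, and we do not remove the smoothing bias.

We now fix the setting. We observe $(X_j,Y_j)$ for $1\le j\le n+p-1$. The latent variables $(X_j^\circ,Y_j)$ may depend on $n$. They generate a $\sigma$-algebra $\mathcal G$, and the $\varepsilon_j$ are i.i.d. and independent of $\mathcal G$. We write $P^\circ,E^\circ$ for probability and expectation given $\mathcal G$. Put $\psi_j=\psi(Y_{j+p-1})$, $\boldsymbol X_j^\circ=(X_j^\circ,\dots,X_{j+p-1}^\circ)$ and

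$$W_j(x)=\prod_{i=1}^pL(x_i-X_{j+i-1}),\qquad W_j^\circ(x)=\prod_{i=1}^pK_b(x_i-X^\circ_{j+i-1}).$$

Sums over $j$ run from $1$ to $n$, and the argument $x$ is often omitted. The estimator and its error-free counterpart are

$$\hat m=\frac{\sum\psi_jW_j}{\sum W_j},\qquad m^\circ=\frac{\sum\psi_jW_j^\circ}{\sum W_j^\circ}.$$

Fubini's theorem gives the identity of Stefanski and Carroll (1990),

$$EL(u-\varepsilon_1)=K_b(u),\qquad\text{so that}\qquad E^\circ W_j=W_j^\circ.\tag{1.2}$$

Let $\hat Z_j=(\psi_j-\hat m)W_j$, $\hat M=\sum\hat Z_j^2$ and $\hat s=\hat M^{1/2}/|\sum W_j|$. A *center* is a $\mathcal G$-measurable function $\theta(x)$, continuous on the set $\mathcal X$ of points under study. Define

$$T(x;\theta)=\frac{\sum(\psi_j-\theta)W_j}{\hat M^{1/2}},\qquad T^*(x)=\frac{\sum g_j\hat Z_j}{\hat M^{1/2}},$$

where the $g_j$ are i.i.d. $N(0,1)$ and independent of everything else. An undefined statistic is set to zero. Note that $|T|=|\hat m-\theta|/\hat s$. The multiplier process $T^*$ has the form used by Kato and Sasaki (2019).

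Let $P^*$ be probability with respect to the $g_j$ alone. Fix $\omega\in(0,1)$, and let $c^*$ be the $\omega$-quantile of $\sup_{\mathcal X}|T^*|$ under $P^*$. We say that *the band is exact for $\theta$* if

$$P^\circ\big\{|\hat m(x)-\theta(x)|\le c^*\hat s(x)\ \text{for all }x\in\mathcal X\big\}\xrightarrow{P}\omega .$$

We call $T$ *conditionally asymptotically $N(0,1)$* if $\sup_z|P^\circ(T\le z)-\Phi(z)|\to0$ in probability. Both properties imply their unconditional versions.

Put $v(u)=EL(u-\varepsilon_1)^2$, and let $\kappa_b\in(0,1]$ be the least constant such that

$$K_b(u)^2\le\kappa_b\,v(u)\quad\text{for all }u.$$

When $\kappa_b$ is small, the noise in a weight dominates its mean wherever the true covariate lies. This is what makes the dependence of the latent sequence irrelevant.

**Proposition 1.1.** *Suppose that the errors have a density $h$ and that $K$ has a zero in every closed interval of length $R$.*

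a) *Let $\chi^2(s)=\int\{h(y-s)-h(y)\}^2/h(y)\,dy$, with $0/0=0$ and $c/0=\infty$ for $c>0$. For either choice of sign, $\kappa_b\le\sup_{0\le s\le Rb}\chi^2(\pm s)$.*

b) *If $h$ has $k$ continuous integrable derivatives and $I_k=\sup_{|s|\le1}\int h^{(k)}(y-s)^2/h(y)\,dy<\infty$, then $\kappa_b=O(b^{2k})$.*

**Proof.** Fix $u$ and let $F(s)=K_b(u-s)=\int L(u-y)h(y-s)\,dy$. Choose a zero $s$ of $F$ in $[0,Rb]$, or in $[-Rb,0]$. By the Cauchy–Schwarz inequality,

$$K_b(u)^2=\{F(0)-F(s)\}^2\le v(u)\chi^2(s).$$

For b), the same inequality gives $|F^{(k)}|\le\{I_kv(u)\}^{1/2}$ on $[-1,1]$. Since $F$ has $k$ distinct zeros in $[0,2kRb]$, the remainder formula for polynomial interpolation gives $|F(0)|\le(2kRb)^k\{I_kv(u)\}^{1/2}$ for small $b$. □

Part a) applies the variance bound of Chapman and Robbins (1951) at a zero of the kernel. The kernel assumption holds for $K(u)\propto\{\sin(u/4)/u\}^4$ and for $\phi_K(t)=(1-t^2)_+^3$.

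We have $\chi^2(s)=O(s^2)$ for normal errors and whenever $\log h$ is Lipschitz, as for Laplace, logistic and Student errors. Gamma errors of shape at least one have $\chi^2(s)=O(s)$ as $s\downarrow0$. Normal and Cauchy errors satisfy b) for all $k$. By the Cauchy–Schwarz inequality, convolving $h$ with any law increases neither $\chi^2$ nor $I_k$, so $\phi_\varepsilon$ need not have a regular tail. The proposition gives nothing for compactly supported $h$.

Section 2 treats general latent sequences. Section 3 applies the results to mixing processes and to nonstationary regression. A Gaussian approximation lemma is proved in the Appendix.

## 2 Asymptotic normality for general latent sequences

### 2.1 Preliminaries

Unless stated otherwise, $\mathcal X$ is a nonrandom set of $q=q_n$ points and $\ell=\log(3q)$. Constants $C$ do not depend on $n$ or $q$.

Neighboring weights $W_j$ share errors and are correlated under $P^\circ$. We isolate the top-order term of their Hoeffding decomposition,

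$$\bar W_j(x)=\prod_{i=1}^p\big\{L(x_i-X_{j+i-1})-K_b(x_i-X^\circ_{j+i-1})\big\}.$$

**Lemma 2.1.** *For all $x,y$ and $j\ne k$,*

$$E^\circ\bar W_j(x)=0,\qquad E^\circ\bar W_j(x)\bar W_k(y)=0,\qquad E^\circ\bar W_j(x)\{W_j(y)-\bar W_j(y)\}=0.$$

*Moreover,*

$$E^\circ(W_j-\bar W_j)^2\le p\min\big\{\kappa_bE^\circ W_j^2,\ \|K_b\|_\infty^2\|v\|_\infty^{p-1}\big\}.\tag{2.1}$$

**Proof.** Under $P^\circ$ the factors of $\bar W_j$ are independent and centered. If $j<k$, then $\varepsilon_{k+p-1}$ occurs in only one factor of $\bar W_j(x)\bar W_k(y)$. This proves the first two identities.

Write each factor of $W_j(y)$ as its mean plus its centered part, and expand. Every term of $W_j(y)-\bar W_j(y)$ is free of at least one of $\varepsilon_j,\dots,\varepsilon_{j+p-1}$, and is therefore orthogonal to $\bar W_j(x)$. Consequently, with $u_i=x_i-X^\circ_{j+i-1}$, the left side of (2.1) equals

$$\prod_iv(u_i)-\prod_i\{v(u_i)-K_b(u_i)^2\}\le\sum_iK_b(u_i)^2\prod_{k\ne i}v(u_k).$$

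Both bounds follow, since $E^\circ W_j^2=\prod_i v(u_i)$. □

Call a sequence of random vectors *local* if its $j$th term is a function of $(\varepsilon_j,\dots,\varepsilon_{j+p-1})$. The next two lemmas will be applied under $P^\circ$.

**Lemma 2.2.** *Let $\{\zeta_j\}$ be local with at most $q^2$ coordinates. If $|\zeta_{ja}|\le B$ and $\sum_jE\zeta_{ja}^2\le V$ for each coordinate $a$, then*

$$E\max_a\Big|\sum_j(\zeta_{ja}-E\zeta_{ja})\Big|\le C\big(\sqrt{V\ell}+B\ell\big).$$

**Proof.** Split the sum according to $j$ modulo $p$. Each part has independent terms, and Bernstein's maximal inequality applies (van der Vaart and Wellner, 1996, Lemmas 2.2.9 and 2.2.10). □

We also use Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017). If $G$ is a centered Gaussian vector with at most $2q$ coordinates, each of variance at least $1/2$, then for all $y$ and $\eta>0$,

$$P(G\le y+\eta)-P(G\le y)\le C\eta\sqrt\ell ,\tag{2.2}$$

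where inequalities are coordinatewise. Thus a Gaussian approximation over rectangles survives a perturbation that is uniformly $o_P(\ell^{-1/2})$.

**Lemma 2.3.** *Let $G\sim N(0,\Gamma)$ in $R^q$ have variances in $[1/2,1]$, and let $B$ range over rectangles.*

a) *Let $\{\xi_j\}$ be local and centered, with $|\xi_{ja}|\le\lambda$, $E\xi_j\xi_k^T=0$ for $j\neq k$, and $\sum E\xi_j\xi_j^T=\Gamma$. Then*

$$\sup_B\Big|P\Big(\sum\xi_j\in B\Big)-P(G\in B)\Big|\le C(\lambda^2\ell^7)^{1/8}.$$

b) *If $G'\sim N(0,\Gamma')$ and the entries of $\Gamma'-\Gamma$ are at most $\Delta$ in absolute value, then $\sup_B|P(G'\in B)-P(G\in B)|\le C(\Delta\ell^2)^{1/3}$.*

The proof is in the Appendix.

For a center $\theta$, put

$$U_j=\psi_j-\theta,\qquad M=\sum U_j^2E^\circ W_j^2,\qquad D=M^{-1/2}\sum U_jW_j^\circ .$$

For a $\mathcal G$-measurable truncation level $A$, define

$$\lambda=\max_x\frac{A\|L\|_\infty^p}{M^{1/2}},\qquad \tau=\sum_{x\in\mathcal X}\frac1M\sum_jU_j^2I\{|U_j|>A\}E^\circ W_j^2,$$

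$$\delta=\max_x\frac1M\sum_jU_j^2E^\circ(W_j-\bar W_j)^2,\qquad \Lambda=\max_x\frac{\sum W_j^2}{(\sum W_j)^2}.$$

In these four quantities a ratio with zero denominator is infinite.

**Condition 2.1.** For some choice of $A$, in probability,

i) $\lambda^2\ell^7\to0$ and $\tau\ell^4\to0$;

ii) $\delta\ell^2\to0$;

iii) $\Lambda\ell^5\to0$.

Part i) is of Lindeberg type, and iii) involves only the observed weights. By (2.1), $\delta\le p\kappa_b$ for every latent sequence with $M>0$.

The next condition is more explicit. Write $F_n\gtrsim_P c_n$ if $\lim_{\eta\downarrow0}\liminf_nP(\inf_{\mathcal X}F_n\ge\eta c_n)=1$. Write $F_n\asymp_Pc_n$ if also $\sup_{\mathcal X}F_n=O_P(c_n)$.

**Condition 2.2.** The function $\phi_K$ vanishes outside $[-1,1]$. There are numbers $1\le N_n\le n$ and $A_n\ge1$ such that, uniformly on $\mathcal X$,

i) $\sum E^\circ W_j^2=O_P(N_n\|L\|_2^{2p})$;

ii) $\sum W_j^\circ\gtrsim_PN_n$ and $\sum(\psi_j-m^\circ)^2(W_j^\circ)^2\gtrsim_PN_nb^{-p}$;

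iii) $\max_j|\psi_j-m^\circ|=O_P(A_n)$.

Here $N_n$ measures the time spent near $x$. It is typically $n$ for a stationary sequence and $\sqrt n$ for a scalar random walk. Part ii) asks for enough observations and residual variation near $x$, without requiring any convergence.

Part i) holds with $N_n=n$ for every latent sequence if the error density $h$ is bounded, because $v\le\|h\|_\infty\|L\|_2^2$. At a single point it also holds if the $\boldsymbol X_j^\circ$ have densities whose suprema sum to $O(N_n)$, because $\int v=\|L\|_2^2$.

### 2.2 Main Results

The first theorem holds for every kernel and error law admitted in (1.1).

**Theorem 2.1.** *Assume Condition 2.1, and write $T=(T(x;\theta))_{x\in\mathcal X}$.*

a) *Suppose that $\max_x|D|=O_P(1)$. There is a vector $G$, centered Gaussian under $P^\circ$, whose variances tend to one uniformly in probability, such that*

$$\sup_B|P^\circ(T\in B)-P^\circ(G+D\in B)|+\sup_B|P^*(T^*\in B)-P^\circ(G\in B)|\xrightarrow{P}0,$$

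*where $B$ ranges over the rectangles of $R^q$.*

b) *If $\max_x|D|=o_P(\ell^{-1/2})$, the band is exact for $\theta$.*

c) *If $q=1$, then $T\xrightarrow{\mathcal L}N(0,1)$ if and only if $D\xrightarrow{P}0$.*

For $\theta=m^\circ$ we have $D=0$. This leads to our principal result.

**Theorem 2.2.** *Let $\mathcal X$ be finite with $\ell=\log(3q)$, or a fixed compact cube with $\ell=\log n$. Assume Condition 2.2 and*

$$\frac{A_n^2\|L\|_2^{2p}\ell^7}{N_n}\to0,\qquad\kappa_b\ell^2\to0.\tag{2.3}$$

*Let $\theta=m^\circ$, or more generally let $\theta$ be any center with*

$$\sup_{\mathcal X}\Big|\sum(\psi_j-\theta)W_j^\circ\Big|=o_P\Big(\Big\{\frac{N_n}{b^p\kappa_b^p\,\ell}\Big\}^{1/2}\Big).\tag{2.4}$$

*Then $T(x;\theta)$ is conditionally asymptotically $N(0,1)$ at each $x\in\mathcal X$, and the band is exact for $\theta$.*

At a single point, the second part of (2.3) holds under Proposition 1.1 as soon as $\chi^2(s)\to0$ from one side. If also $A_n=1$ and $N_n=n$, the first part says that the usual variance bound $\|L\|_2^{2p}/n$ tends to zero. For ordinary smooth errors of order $\beta$ this is the bandwidth condition $nb^{(2\beta+1)p}\to\infty$ of Fan and Masry. By (2.2), the conclusions pass from $\theta$ to $m$ itself whenever $\sup_{\mathcal X}|\theta-m|/\hat s=o_P(\ell^{-1/2})$.

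**Proof of Theorem 2.1**

We condition on $\mathcal G$ and replace $W_j$ by $\bar W_j$, which makes the summands uncorrelated. Longla and Peligrad (2018) also obtain a normal limit by conditioning on a dependent sequence; they estimate a mean, and their independent noise is generated artificially.

Set

$$z_j=\frac{U_jW_j}{M^{1/2}},\qquad z_j'=z_jI\{|U_j|\le A\},\qquad z_j''=z_j-z_j',\qquad \xi_j=\frac{U_j\bar W_j}{M^{1/2}}I\{|U_j|\le A\}.$$

Then $|z_j'|\le\lambda$, and $|\xi_j|\le2^p\lambda$ by (1.2). Let $S=\sum\xi_j$. By Lemma 2.1 its conditional covariance is $\Gamma(x,y)=\sum E^\circ\xi_j(x)\xi_j(y)$, and

$$1-\tau-\delta\le\Gamma(x,x)\le1,\qquad\Big|\sum E^\circ z_j'(x)z_j'(y)-\Gamma(x,y)\Big|\le\delta.\tag{2.5}$$

Let $G$ have conditional law $N(0,\Gamma)$.

We first treat the numerator. Since $\sum E^\circ z_j=D$,

$$\sum z_j-D-S=\sum(z_j'-\xi_j-E^\circ z_j')+\sum(z_j''-E^\circ z_j'').$$

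By Lemma 2.2, the first sum on the right is uniformly $O_P(\sqrt{\delta\ell}+\lambda\ell)$. The conditional variances of the second, added over $x$, are at most $(2p-1)\tau$. Hence

$$\max_x\Big|\sum z_j-D-S\Big|=o_P(\ell^{-1/2}).\tag{2.6}$$

Lemma 2.2 also gives $\max|S|=O_P(\sqrt\ell)$. Under the hypothesis of a), therefore, $\max|\sum z_j|=O_P(\sqrt\ell)$.

Next we treat the estimated covariance. Put $\hat z_j=\hat Z_j/M^{1/2}$, and let $\|\cdot\|$ be the Euclidean norm in the index $j$. Since $\hat m-\theta=\sum U_jW_j/\sum W_j$,

$$\|\hat z-z\|\le\Lambda^{1/2}\Big|\sum z_j\Big|.\tag{2.7}$$

Also $E^\circ\max_x\|z''\|^2\le\tau$. It follows that

$$\max_x\|\hat z-z'\|=O_P\big(\sqrt{\Lambda\ell}+\sqrt\tau\big)=o_P(\ell^{-2}).$$

Apply Lemma 2.2 to $z_j'(x)z_j'(y)$ with $B=V=\lambda^2$. Together with (2.5), this gives

$$\max_{x,y}\Big|\sum z_j'(x)z_j'(y)-\Gamma(x,y)\Big|=O_P(\lambda\sqrt\ell+\lambda^2\ell+\delta)=o_P(\ell^{-2}).$$

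Combining the last two bounds with (2.5), we obtain

$$\max_{x,y}\Big|\sum\hat z_j(x)\hat z_j(y)-\Gamma(x,y)\Big|=o_P(\ell^{-2}),\qquad\max_x\Big|\frac{\hat M}M-1\Big|=o_P(\ell^{-2}).\tag{2.8}$$

Since $T=\sum z_j/\|\hat z\|$, relations (2.6) and (2.8) yield

$$\max_x|T-S-D|=o_P(\ell^{-1/2}).\tag{2.9}$$

Lemma 2.3 a) and (2.2) now prove the first half of a). Under $P^*$ the vector $T^*$ is centered Gaussian, and by (2.8) its covariance is entrywise within $o_P(\ell^{-2})$ of $\Gamma$. Lemma 2.3 b) proves the second half.

For b), let $F(t)=P^\circ(\max|G|\le t)$. This function is $\mathcal G$-measurable, and it is continuous with probability tending to one. By a) and (2.2), the distribution functions of $\max|T|$ under $P^\circ$ and of $\max|T^*|$ under $P^*$ are uniformly within $o_P(1)$ of $F$. For small $\eta>0$ we thus have

$$F^{-1}(\omega-\eta)\le c^*\le F^{-1}(\omega+\eta)$$

with probability tending to one. These bounds are $\mathcal G$-measurable, so the conditional coverage is within $\eta+o_P(1)$ of $\omega$. This proves b).

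In c), sufficiency follows from a). Conversely, suppose that $T\xrightarrow{\mathcal L}N(0,1)$. By (2.7), with probability tending to one,

$$\Big|\sum z_j\Big|=|T|\,\|\hat z\|\le|T|\,\|z\|+|T|\Lambda^{1/2}\Big|\sum z_j\Big|.$$

Since $E^\circ\|z\|^2=1$ and $|T|\Lambda^{1/2}=o_P(1)$, we get $\sum z_j=O_P(1)$. Hence $D=O_P(1)$ by (2.6), and (2.9) applies. Conditioning on $\mathcal G$ gives

$$Ee^{itT}=e^{-t^2/2}Ee^{itD}+o(1).$$

Therefore $Ee^{itD}\to1$ for every $t$, and $D\to0$ in probability. □

**Proof of Theorem 2.2**

The support of $\phi_K$, the Cauchy–Schwarz inequality and Parseval's identity give

$$\max(\|L\|_\infty^2,\ b^2\|L'\|_\infty^2)\le\frac{\|L\|_2^2}{\pi b},\qquad\frac{\|K\|_2^2}b\le\|L\|_2^2.\tag{2.10}$$

Write $H=\|L\|_2^{2p}$. By (2.3) and (2.10), $H\ell=o(N_n)$ and $b^{-p}\ell=o(N_n)$.

First let $\mathcal X$ be finite and $\theta=m^\circ$. Take $A=\max_{x,j}|U_j|$, so that $\tau=0$. Condition 2.1 ii) follows from $\delta\le p\kappa_b$. The definition of $\kappa_b$ gives

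$$M\ge\kappa_b^{-p}\sum U_j^2(W_j^\circ)^2\gtrsim_PN_n(b\kappa_b)^{-p}.$$

With (2.10) this yields $\lambda^2=O_P(A_n^2H/N_n)$, and Condition 2.1 i) follows.

Applying Lemma 2.2 to $W_j$ and to $W_j^2$, we have, uniformly in $x$,

$$\sum(W_j-W_j^\circ)=O_P\big(\sqrt{N_nH\ell}+\|L\|_\infty^p\ell\big)=o_P(N_n),$$

$$\sum W_j^2=O_P\big(N_nH+\|L\|_\infty^{2p}\ell\big)=O_P(N_nH).$$

Thus $\Lambda=O_P(H/N_n)$, which gives Condition 2.1 iii). Theorem 2.1 applies with $D=0$. Using (2.8), we have also shown that, uniformly on $\mathcal X$,

$$\frac{\sum W_j}{\sum W_j^\circ}\xrightarrow{P}1,\qquad\hat M\gtrsim_PN_n(b\kappa_b)^{-p}.\tag{2.11}$$

Now let $\mathcal X$ be a cube, still with $\theta=m^\circ$. Call a quantity *polynomial* if, with probability tending to one, it is bounded by $n^C$ uniformly in $x$ and $j$, with $C$ depending only on $p$. By (1.2), (2.3) and (2.10), the $U_j$, the weights $W_j,W_j^\circ$ and the gradients of the weights are polynomial. By Condition 2.2 ii), so is

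$$\nabla m^\circ=\frac{\sum U_j\nabla W_j^\circ}{\sum W_j^\circ}.$$

Take a grid of mesh $n^{-c}$ in $\mathcal X$. The logarithm of its size has order $\log n$, so the finite case applies to it. With probability tending to one, $\sum W_j\ge2$ and $\hat M\ge2$ on the grid. If $c$ is large, then $\sum W_j\ge1$ on the whole cube. Hence $\hat m-m^\circ=\sum U_jW_j/\sum W_j$, the $\hat Z_j$, and their gradients are polynomial. For large $c$ this gives $\hat M\ge1$ on the cube, so the gradients of $T$ and of $\hat Z_j/\hat M^{1/2}$ are polynomial as well.

None of these exponents depends on $c$. We may therefore fix $c$ so that passing to the nearest grid point changes $\sum W_j$, $\sum W_j^\circ$, $\hat M$ and $T$ by at most $1/n$, and $T^*$ by at most $\max|g_j|/n$. Thus (2.11) holds on the cube. By (2.2), the proof of Theorem 2.1 b) applies with suprema over the cube in place of maxima over the grid. The pointwise assertion follows from the case $q=1$.

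Finally, for a general center, (2.4) and (2.11) give, uniformly in $x$,

$$T(x;\theta)-T(x;m^\circ)=\frac{\sum W_j}{\sum W_j^\circ}\cdot\frac{\sum(\psi_j-\theta)W_j^\circ}{\hat M^{1/2}}=o_P(\ell^{-1/2}).$$

Another application of (2.2) completes the proof. □

## 3 Asymptotic normality about the smoothed regression function

We now replace $m^\circ$ by a kernel average of $m$. Dependence matters at this stage, but moment bounds for sums of latent variables suffice. No central limit theorem for the latent sequence is needed.

### 3.1 Preliminaries

In Conditions 3.1 and 3.2, $\{(X_j^\circ,Y_j)\}$ is strictly stationary, $\boldsymbol X_1^\circ$ has density $f^\circ$, and $E|\psi_1|^\nu<\infty$ for some $\nu>2$. Let $\alpha(k)$ and $\rho(k)$ be the strong mixing and maximal correlation coefficients of this sequence, and put

$$a_n=1+\sum_{k=1}^n\min\{\alpha(k)^{1-2/\nu},\rho(k)\}.$$

For $F_j=F(\psi_j,\boldsymbol X_j^\circ)$, Davydov's inequality (Hall and Heyde, 1980, Corollary A.2) and the definition of $\rho$ give

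$$E\Big|\sum(F_j-EF_j)\Big|^2\le Cna_n\,(E|F_1|^\nu)^{2/\nu}.\tag{3.1}$$

Define

$$\theta_n(x)=\frac{E\psi_1W_1^\circ}{EW_1^\circ},\qquad\sigma_n^2(x)=E(\psi_1-\theta_n)^2W_1^2 .$$

The function $\theta_n$ is exactly the center $m+B_n$ of Fan and Masry, where $B_n$ is their bias term.

**Condition 3.1.** At the point $x$, $EW_1^\circ\to f^\circ(x)>0$ and $\theta_n$ is bounded. In addition, one of the following holds.

O) For some $\beta\ge1$, we have $|\phi_\varepsilon(t)|=O(|t|^{-\beta})$, $nb^{(2\beta+1)p}\to\infty$, and

$$\|L\|_\infty=O(b^{-\beta-1}),\quad\|L\|_2^2=O(b^{-2\beta-1}),\quad EW_1^2=O(b^{-(2\beta+1)p}),\quad\sigma_n^2\asymp b^{-(2\beta+1)p}.$$

S) For positive constants $a,d,\beta,C$ and some $\gamma>1$, we have for large $n$ that $b\ge\gamma d(2ap/\log n)^{1/\beta}$ and

$$\|L\|_\infty\le b^{-C}e^{a(d/b)^\beta},\qquad\sigma_n^2\ge b^Ce^{2ap(d/b)^\beta}.$$

The bandwidth restrictions are those of Fan and Masry's Theorems 2.1 and 3.2. The other bounds concern a single summand. They are the estimates behind their Lemmas 2.1–2.3 and 3.1–3.2 in the nondegenerate case. Those estimates are written with $m(x)$ in place of $\theta_n(x)$, and the calculations are the same when $\theta_n(x)\to m(x)$.

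**Condition 3.2.** The set $\mathcal X$ is a compact cube.

i) The error density is bounded, $K$ is integrable, and $\phi_K$ vanishes outside $[-1,1]$.

ii) $E|\psi_1|^{2\nu}<\infty$, and $f^\circ$ and $f^\circ E(\psi_1^2\mid\boldsymbol X_1^\circ=\cdot)$ are bounded on $R^p$.

iii) The functions $m$, $f^\circ$ and $\operatorname{var}(\psi_1\mid\boldsymbol X_1^\circ=\cdot)$ are continuous near $\mathcal X$, and the last two are positive on $\mathcal X$.

The last condition does not assume stationarity.

**Condition 3.3.** The set $\mathcal X$ is finite, $K\ge0$, and $\phi_K$ vanishes outside $[-1,1]$.

i) There is a filtration $\mathcal F_j\subset\mathcal G$ such that $\boldsymbol X_j^\circ$ is $\mathcal F_{j-1}$-measurable, $\psi_j$ is $\mathcal F_j$-measurable, and

$$|\psi_j|\le C,\qquad E(\psi_j\mid\mathcal F_{j-1})=m(\boldsymbol X_j^\circ),\qquad\operatorname{var}(\psi_j\mid\mathcal F_{j-1})\ge c_0>0.$$

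ii) For some $1\le N_n\le n$, Condition 2.2 i) holds, $\sum W_j^\circ\gtrsim_PN_n$, and $b^p\sum(W_j^\circ)^2\asymp_PN_n$.

**Lemma 3.1.** *Assume Condition 3.1, and put $V=\|v\|_\infty$ and $r=V^p/\sigma_n^2$. Then $r=O(n^\eta)$ for every $\eta>0$, $r=o(b^2V)$, and $\sigma_n^2+EW_1^2=o(n)$. Moreover, for some $c>0$,*

$$b^{2p}\sigma_n^2+\|L\|_\infty^{2p}/\sigma_n^2=O(n^{1-c}).$$

**Proof.** In both cases $\sigma_n^2\le CV^p$.

In case O), the Hausdorff–Young inequality shows that the errors have a density $h$ belonging to $L_s$ for all $2\le s<\infty$. Hölder's inequality gives

$$V\le\|h\|_s\|L\|_\infty^{2/s}\|L\|_2^{2-2/s}=O(b^{-2\beta-1-1/s}).$$

Hence $r=O(b^{-p/s})$ and $r/(b^2V)=O(b^{2\beta-1-p/s})$. Take $s$ large. All the assertions then follow from $b^{-p}=o(n^{1/(2\beta+1)})$.

In case S), $V\le\|L\|_\infty^2$. Thus $r$ and $\|L\|_\infty^{2p}/\sigma_n^2$ are bounded by a power of $1/b$, and hence by a power of $\log n$. On the other hand, $V\ge C^{-1}\sigma_n^{2/p}$ grows faster than every power of $1/b$. Finally, $e^{2ap(d/b)^\beta}\le n^{\gamma^{-\beta}}$, so $\sigma_n^2+EW_1^2\le C\|L\|_\infty^{2p}=O(n^{1-c})$. □

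### 3.2 Main Results

The first result needs none of the assumptions of Proposition 1.1.

**Theorem 3.1.** *If Condition 3.1 holds and*

$$a_n=o(b^{2p}\sigma_n^2),\tag{3.2}$$

*then both $T(x;\theta_n)$ and $\sqrt n\,f^\circ(x)\{\hat m(x)-\theta_n(x)\}/\sigma_n$ converge in law to $N(0,1)$.*

The mixing assumptions of Fan and Masry imply that $a_n$ is bounded, whereas $b^{2p}\sigma_n^2\to\infty$. In case O), (3.2) allows $a_n=o(b^{-(2\beta-1)p})$. In case S), with equality in the bandwidth restriction, it allows $a_n=O(n^c)$ for any $c<\gamma^{-\beta}$. Their block-size Conditions 2.3 and 3.3 and their pair-density bounds are not needed. Our normalizer $\sigma_n$ uses residuals about $\theta_n(x)$, where theirs uses $m(x)$.

**Proof.** We verify Condition 2.1 with $q=1$, $\theta=\theta_n$ and $A=n^{c/8}$, where $c$ comes from Lemma 3.1. Note that $a_n=O(n^{1-c})$, $EM=n\sigma_n^2$ and $E^\circ W_j^2\le V^p$.

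The terms with $|U_j|>A$ contribute at most $CrA^{2-\nu}\to0$ to the mean of $M/(n\sigma_n^2)$. By (3.1), the rest of this ratio has variance $O(A^4r^2a_n/n)\to0$. Therefore

$$M/(n\sigma_n^2)\xrightarrow{P}1,\qquad\tau\xrightarrow{P}0.$$

Lemma 3.1 gives $\lambda^2=O_P(A^2n^{-c})=o_P(1)$. The second bound in (2.1) gives $\delta=O_P(r/(b^2V))=o_P(1)$.

Since $|W_j^\circ|\le Cb^{-p}$, (3.1) and (3.2) show that $\sum U_jW_j^\circ$ and $\sum W_j^\circ$ have variances $o(n\sigma_n^2)$. The first sum has mean zero, so $D=o_P(1)$. Moreover,

$$E\Big\{\sum(W_j-W_j^\circ)\Big\}^2\le(2p-1)nEW_1^2=o(n^2),\qquad E\sum W_j^2=o(n^2).$$

Thus $n^{-1}\sum W_j\to f^\circ(x)$ and $\Lambda\to0$ in probability. Theorem 2.1 c) gives the first limit. The second follows from (2.8) and $T=(\hat m-\theta_n)\sum W_j/\hat M^{1/2}$. □

**Theorem 3.2.** *Assume Condition 3.2. Let (2.3) hold with $N_n=n$, $\ell=\log n$ and $A_n=n^{1/(2\nu)}$, or with $A_n=1$ if $\psi$ is bounded. If*

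$$a_n=o(nb^{2p}),\qquad a_n(\kappa_b/b)^p\log n\to0,$$

*then the band is exact for $\theta_n$ on the cube $\mathcal X$.*

For example, let $\psi$ and $a_n$ be bounded, and let $K$ have zeros as in Proposition 1.1. The rate conditions hold for Laplace errors with $b=n^{-c}$, $0<c<1/(5p)$. They hold for standard normal errors with $b=(c\log n)^{-1/2}$, $0<c<1/p$.

**Proof.** We use a Fourier bound as in Bierens (1983). Let $k\in\{0,1,2\}$ and $s\in\{1,2\}$. The function $\prod_iK_b(u_i)^s$ is the Fourier integral of a function with $L_1$ norm $O(b^{-sp})$. Applying (3.1) to $\psi_j^k\exp(it\cdot\boldsymbol X_j^\circ)$ under that integral gives

$$E\sup_x\Big|\sum\big\{\psi_j^k(W_j^\circ)^s-E\psi_j^k(W_j^\circ)^s\big\}\Big|=O\big(b^{-sp}\sqrt{na_n}\big)=o\big(nb^{-(s-1)p}\big).\tag{3.3}$$

By Condition 3.2 and a change of variables, uniformly on $\mathcal X$,

$$b^{(s-1)p}E\psi_1^k(W_1^\circ)^s\to\Big(\int K^s\Big)^pf^\circ(x)E(\psi_1^k\mid\boldsymbol X_1^\circ=x).$$

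Hence $\theta_n\to m$ uniformly. Also, uniformly in probability, $n^{-1}\sum W_j^\circ\to f^\circ$, $m^\circ\to m$, and

$$\frac{b^p}n\sum(\psi_j-m^\circ)^2(W_j^\circ)^2\to\|K\|_2^{2p}f^\circ(x)\operatorname{var}(\psi_1\mid\boldsymbol X_1^\circ=x).$$

Since $h$ is bounded and $\max|\psi_j|=O_P(A_n)$, Condition 2.2 holds. Finally, $\sum(\psi_j-\theta_n)W_j^\circ$ has mean zero, and by (3.3) it is uniformly $O_P(b^{-p}\sqrt{na_n})$. The last hypothesis of the theorem therefore gives (2.4). □

**Theorem 3.3.** *Assume Condition 3.3 and (2.3) with $A_n=1$. Then the conclusions of Theorem 2.2 hold for the center*

$$\bar m(x)=\frac{\sum m(\boldsymbol X_j^\circ)W_j^\circ(x)}{\sum W_j^\circ(x)}.$$

**Proof.** Let $\eta_j$ be uniformly bounded martingale differences, and let $w_j(x)$ be predictable. The exponential supermartingale behind Azuma's inequality gives

$$P\Big(\Big|\sum w_j\eta_j\Big|\ge t,\ \sum w_j^2\le B\Big)\le2e^{-t^2/(CB)}.$$

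A union bound then shows that

$$\max_x\sum w_j^2=O_P(B_n)\quad\text{implies}\quad\max_x\Big|\sum w_j\eta_j\Big|=O_P\big(\sqrt{B_n\ell}\big).\tag{3.4}$$

Put $e_j=\psi_j-m(\boldsymbol X_j^\circ)$. Since $K\ge0$, $m^\circ$ is bounded. Moreover,

$$(\psi_j-m^\circ)^2\ge e_j^2+2e_jm(\boldsymbol X_j^\circ)-2m^\circ e_j .$$

Apply (3.4) to $e_j^2-E(e_j^2\mid\mathcal F_{j-1})$, to $e_jm(\boldsymbol X_j^\circ)$ and to $e_j$. For predictable weights with $0\le w_j\le C$, $\sum w_j\asymp_PB_n$ and $\ell=o(B_n)$, we obtain

$$\sum w_j(\psi_j-m^\circ)^2\ge c_0\sum w_j-O_P\big(\sqrt{B_n\ell}\big)\gtrsim_PB_n.\tag{3.5}$$

Take $w_j=b^{2p}(W_j^\circ)^2$ and $B_n=N_nb^p$. Then $\ell=o(B_n)$ by (2.3) and (2.10), so Condition 2.2 holds. By (3.4) again, uniformly in $x$,

$$\sum(\psi_j-\bar m)W_j^\circ=\sum e_jW_j^\circ=O_P\big(\sqrt{N_nb^{-p}\ell}\big).$$

This implies (2.4), because $\kappa_b^p\ell^2\to0$. □

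We end with a nonstationary case in which the center is $m$ itself.

**Corollary 3.1.** *Let $p=1$. Let $\{X_j^\circ\}$ be a random walk from zero whose increments have mean zero, finite variance and an integrable characteristic function. Assume Condition 3.3 i) with $m$ Lipschitz. Let the errors be standard Laplace and $K(u)\propto\{\sin(u/4)/u\}^4$. If $nb^{10}\to\infty$ and $nb^{14}\to0$, then $T(x;m)\xrightarrow{\mathcal L}N(0,1)$ at each fixed $x$.*

**Proof.** We use the following result of Wang and Phillips (2009). If $g$ and $g^2$ are integrable, $\int g>0$, the sequence $b$ is bounded and $b\sqrt n\to\infty$, then $(b\sqrt n)^{-1}\sum g((x-X_j^\circ)/b)$ converges in law to a positive multiple of Brownian local time at zero. This limit is almost surely positive.

By the local limit theorem, the density of $X_j^\circ$ is at most $Cj^{-1/2}$. Taking $g=K$ and $g=K^2$, we conclude that Condition 3.3 ii) holds with $N_n=\sqrt n$. Here $L=K_b-K_b''$, so $\|L\|_2^2\asymp b^{-5}$, and $\kappa_b=O(b^2)$. Thus Theorem 3.3 applies.

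It remains to replace $\bar m$ by $m$. We have

$$v(u)\ge h(u)\int L(z)^2e^{-|z|}\,dz\ge C^{-1}b^{-5}h(u).$$

Using (3.5) with $w_j=h(x-X_j^\circ)$ and $B_n=\sqrt n$, and then (2.8), we get $\hat M\gtrsim_Pb^{-5}\sqrt n$. The Lipschitz condition and the density bound give

$$E\Big|\sum\{m(X_j^\circ)-m(x)\}W_j^\circ\Big|\le Cb\sqrt n .$$

By (2.11), $T(x;m)-T(x;\bar m)=O_P((nb^{14})^{1/4})=o_P(1)$. □

## Appendix: Proof of Lemma 2.3

We combine the smooth maximum and the interpolation of Chernozhukov, Chetverikov and Kato (2013) with the nested neighborhoods used in Stein's method for local dependence (see Chen and Shao, 2004). Part b) is a known type of Gaussian comparison, included for completeness.

After replacing each vector $w$ by $(w,-w)$, it suffices to consider sets $\{w\le y\}$ in dimension $2q$. For $\eta>0$ put $\gamma=\ell/\eta$ and

$$J(w)=\gamma^{-1}\log\sum_ae^{\gamma(w_a-y_a)},\qquad\pi_a=\partial_aJ,\qquad Q_{ac}=\pi_aI\{a=c\}+\pi_a\pi_c .$$

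Then $0\le J(w)-\max_a(w_a-y_a)\le\eta$ and $\sum_{a,c}Q_{ac}=2$. Fix a smooth nonincreasing function $g$ equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. The function $F=g(J/\eta)$ satisfies

$$I\{w\le y\}\le F(w)\le I\{w\le y+2\eta\},\tag{A.1}$$

$$\partial_{ac}F=\eta^{-2}g''(J/\eta)\pi_a\pi_c+\eta^{-2}\ell\,g'(J/\eta)\big(\pi_aI\{a=c\}-\pi_a\pi_c\big).$$

In particular, $|\partial_{ac}F|\le C\eta^{-2}\ell Q_{ac}$. A shift by $u$ changes $J$ by at most $|u|_\infty$ and $\log\pi_a$ by at most $2\gamma|u|_\infty$. Hence, when $\gamma|u|_\infty\le1$,

$$Q_{ac}(w+u)\le e^4Q_{ac}(w),\qquad|\partial_{ac}F(w+u)-\partial_{ac}F(w)|\le C\eta^{-3}\ell^2|u|_\infty Q_{ac}(w).\tag{A.2}$$

For a), suppose that $4p\lambda\gamma\le1$. Take $G$ independent of $S=\sum\xi_j$, and put $V=\sqrt tS+\sqrt{1-t}\,G$ for $0<t<1$. Gaussian integration by parts gives

$$2\frac d{dt}EF(V)=\sum_j\Big[t^{-1/2}E\,\xi_j\cdot\nabla F(V)-\sum_{a,c}E(\xi_{ja}\xi_{jc})E\partial_{ac}F(V)\Big].\tag{A.3}$$

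Define

$$\xi_j'=\sum_{|k-j|<p}\xi_k,\qquad V_j=V-\sqrt t\sum_{|k-j|<2p-1}\xi_k .$$

The vector $V-\sqrt t\xi_j'$ is independent of $\xi_j$, and $E\xi_j=0$. Therefore

$$t^{-1/2}E\,\xi_j\cdot\nabla F(V)=\sum_{a,c}\int_0^1E\big[\xi_{ja}\xi_{jc}'\,\partial_{ac}F(V-s\sqrt t\xi_j')\big]ds .$$

Replace the argument of $\partial_{ac}F$ by $V_j$, both here and in the second term of (A.3). The two terms then cancel, because $V_j$ is independent of $(\xi_j,\xi_j')$ and $E\xi_{ja}\xi_{jc}'=E\xi_{ja}\xi_{jc}$.

Each replacement moves the argument by at most $4p\lambda$ in the maximum norm. By (A.2) and the same independence, the absolute value of (A.3) is at most

$$C\eta^{-3}\ell^2\lambda\sum_{a,c}\sum_jE\big(|\xi_{ja}\xi_{jc}'|+|\xi_{ja}\xi_{jc}|\big)\,EQ_{ac}(V_j).$$

Now $EQ_{ac}(V_j)\le e^4EQ_{ac}(V)$. Since the diagonal entries of $\Gamma$ are at most one, the Cauchy–Schwarz inequality gives

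$$\sum_jE\big(|\xi_{ja}\xi_{jc}'|+|\xi_{ja}\xi_{jc}|\big)\le2p .$$

Integrating over $t$, we obtain $|EF(S)-EF(G)|\le C\eta^{-3}\ell^2\lambda$. By (2.2) and (A.1), applied at $y$ and at $y-2\eta$,

$$\sup_y|P(S\le y)-P(G\le y)|\le C\big(\eta\sqrt\ell+\eta^{-3}\ell^2\lambda\big).$$

Choose $\eta=(\lambda\ell^{3/2})^{1/4}$. Then $\lambda\gamma\le(\lambda^2\ell^7)^{3/8}$, so $4p\lambda\gamma\le1$ unless $\lambda^2\ell^7$ exceeds a constant depending on $p$. In that case the assertion is trivial. This proves a).

For b), the same interpolation between independent copies of $G$ and $G'$ gives

$$|EF(G')-EF(G)|\le\frac\Delta2\sup_w\sum_{a,c}|\partial_{ac}F(w)|\le C\eta^{-2}\ell\Delta .$$

Use (2.2) and (A.1) with $\eta=(\Delta\sqrt\ell)^{1/3}$. □
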